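# OPTIMAL ACCURACY COMPLEXITY OF INEXACT RIEMANNIAN PROXIMAL SHUFFLING ON COMPACT MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the minimization of a smooth finite sum plus a convex Lipschitz regularizer over a fixed compact embedded manifold of dimension $m$. For every shuffling order, the iRPMS method is known to find an $\varepsilon$-critical point with $O(\varepsilon^{-2})$ epochs and retractions and $O(\varepsilon^{-3})$ proximal evaluations. Under the same assumptions on the problem, we reduce these counts to $O(\varepsilon^{-\omega})$ and $O(\varepsilon^{-\omega}\log\varepsilon^{-1})$, where $\omega=2m/(m+4)<2$. Our method places a search of a sublevel set between two iRPMS runs. Its only randomness is an initial sample, and the bounds hold in expectation, with an exponential tail, simultaneously for all shuffling orders. A deterministic version has exponent $2m/(m+2)$. We also prove that $\omega$ is optimal for $m\ge9$. On every such manifold, a randomized algorithm needs $\widetilde\Omega(\varepsilon^{-\omega})$ queries to find an $\varepsilon$-critical point no worse than its starting point. On spheres, it needs as many to find any $\varepsilon$-critical point. No Kurdyka–Łojasiewicz (KL) assumption is used.

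## 1 INTRODUCTION

Sparse principal component analysis and other regularized learning problems with orthogonality or normalization constraints take the form

$$\min_{x\in\mathcal M}\ \Phi(x):=F(x)+R(x),\qquad F:=\frac1n\sum_{j=1}^nf_j. \tag{1}$$

Here $\mathcal M\subseteq\mathbb R^d$ is a compact embedded manifold of dimension $m$, the $f_j$ are smooth, and $R$ is convex. We fix $\mathcal M$, $n$ and the regularity constants, and study the worst-case cost as a function of the accuracy $\varepsilon$. Three lines of work bear on this question.

**Inexact Riemannian proximal methods.** ManPG (Chen et al., 2020) needs $O(\varepsilon^{-2})$ exact tangent proximal steps. Inexact versions keep this order and use $O(\varepsilon^{-3})$ proximal evaluations, with full gradients (Jiang et al., 2025; Zheng et al., 2025) or with variance reduction (N. Zhang, 2026). Our starting point is Theorem 4.3 of Anonymous (2027), which obtains both orders along every trajectory of iRPMS (inexact Riemannian proximal momentum shuffling). The faster KL bounds of that paper have trajectory-dependent constants and are not worst-case bounds. Recent work lowers the inner cost through single-loop splitting (Si et al., 2026) or cutting planes (Zuo et al., 2026), but does not go below the order $\varepsilon^{-2}$.

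**Stationary points in fixed dimension.** For unconstrained smooth problems, $\varepsilon^{-2}$ is optimal in high dimension (Carmon et al., 2020), and already in dimension seven (arXiv:2612.39689). Bounded domains behave differently. For a smooth function on $[0,1]^m$, Vavasis (1993) obtained $O(\varepsilon^{-2m/(m+2)})$ queries by starting from the best point of a grid. Bubeck & Mikulincer (2020) improved the exponent to $2(m-1)/(m+1)$. The planar case is settled (Hollender & Zampetakis, 2023). We know of no matching bounds on a compact domain of higher dimension.

**Discrete local search.** Aldous (1983) observed that sampling followed by descent finds a local minimum of a bounded-degree graph on $N$ vertices with $O(\sqrt N)$ expected queries. Lower bounds on grids use hidden random paths (Aaronson, 2006; S. Zhang, 2009). These results do not transfer directly, since a local minimum of a coarse grid can lie far above every nearby critical value.

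**Computational gap and objective of this paper.** The Riemannian analyses above use compactness only to obtain uniform constants. We ask whether compactness also lowers the exponent, despite nonsmoothness, inexact solves and arbitrary shuffling, and what the best exponent is.

Table 1: Dependence on $\varepsilon$ for fixed problem constants, with $\omega=2m/(m+4)$.

| Method | Problem | Epochs or queries | $\#\operatorname{prox}_R$ |
|---|---|---|---|
| iRPDC-AR, iRPMVR-AR, iRPMS-AR | (1) | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-3})$ |
| Vavasis (1993) | smooth, cube | $O(\varepsilon^{-2m/(m+2)})$ | – |
| Bubeck & Mikulincer (2020) | smooth, cube | $O(\varepsilon^{-2(m-1)/(m+1)})$ | – |
| Algorithm 1, AR solver† | (1) | $O(\varepsilon^{-\omega})$ | $O(\varepsilon^{-1-\omega})$ |
| Algorithm 1, ellipsoid solver† | (1) | $O(\varepsilon^{-\omega})$ | $O(\varepsilon^{-\omega}\log\varepsilon^{-1})$ |
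| Lower bound (Theorem 4.5) | (1), $m\ge9$ | $\widetilde\Omega(\varepsilon^{-\omega})$ | – |

†Expectation over the initial sample of the worst case over shuffling orders.

**Main contributions.**

*First, complexity below $\varepsilon^{-2}$.* We prove the upper bounds in Table 1. They combine Vavasis's grid estimate and Aldous's sampling with a search that traps every later iRPMS trajectory. For all $m\ge3$, the exponent $\omega$ is smaller even than the two exponents listed for smooth functions.

*Second, a matching lower bound.* For $m\ge9$ we determine the randomized query complexity up to logarithmic factors. Hidden trenches go back to Vavasis, and clock coordinates are used by S. Zhang (2009). A recursion along a time coordinate appears in arXiv:2612.39689, the work closest to our construction. The new task is to fit such a recursion into the smallest possible volume, which we do with thin halls whose exits are hidden on their faces.

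Section 2 states the assumptions, Section 3 the method, and Section 4 the results. The appendices contain the proofs.

## 2 SETUP AND BASIC FACTS

We use the standing assumptions of Anonymous (2027).

**Assumption 2.1 (Geometry and regularity).** The set $\mathcal M\subseteq\mathbb R^d$ is a smooth compact embedded manifold of dimension $m=d-p\ge1$, with a smooth retraction $\operatorname{Retr}$. Each $f_j$ is $C^1$, with $\ell_f$-Lipschitz gradient near $\mathcal M$. The function $R:\mathbb R^d\to\mathbb R$ is convex and $\ell_R$-Lipschitz.

Let $P_x$ be the orthogonal projection onto $T_x\mathcal M$, and let $M_f$ bound all $\|\nabla f_j\|$ on $\mathcal M$. As in that paper, $x$ is *$\varepsilon$-critical* if some $\eta\in T_x\mathcal M$ satisfies

$$\Theta(x,\eta):=\Big(\operatorname{dist}^2\big(0,\nabla F(x+\eta)+\partial R(x+\eta)+N_x\mathcal M\big)+\|\eta\|^2\Big)^{1/2}\le\varepsilon .$$

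**Lemma 2.2 (Second-order estimates).** *There are $\delta,C_R,L>0$ with the following property. Let $x,z\in\mathcal M$, $v=P_x(z-x)$, and $\eta\in T_x\mathcal M$ with $\|\eta\|\le\delta$. Then $\|\operatorname{Retr}_x\eta-x\|\le C_R\|\eta\|$ and*

$$\Phi(\operatorname{Retr}_x\eta)\le F(x)+\langle\nabla F(x),\eta\rangle+R(x+\eta)+L\|\eta\|^2, \tag{2}$$

$$F(x)+\langle\nabla F(x),v\rangle+R(x+v)\le\Phi(z)+L\|z-x\|^2. \tag{3}$$

Indeed, compactness gives $\operatorname{Retr}_x\eta=x+\eta+O(\|\eta\|^2)$ and $z=x+v+O(\|z-x\|^2)$ uniformly. Taylor's estimate for $F$ and Lipschitz continuity of $R$ then give both inequalities locally. For distant $x,z$, (3) follows from boundedness.

## 3 THE FLOODED iRPMS FRAMEWORK

### 3.1 Inexact tangent proximal step

For $x\in\mathcal M$ and $g\in T_x\mathcal M$, put

$$Q(v):=\langle g,v\rangle+\frac{\|v\|^2}{2\alpha}+R(x+v),\qquad \widehat\eta:=\arg\min_{T_x\mathcal M}Q.$$

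Write $T_x\mathcal M=\ker B_x$, where the singular values of $B_x\in\mathbb R^{p\times d}$ are uniformly bounded above and away from zero. The dual function is $G(\lambda):=Q^*(-B_x^\top\lambda)$. A *step with tolerance $\Delta$* finds $\lambda$ with $\|\nabla G(\lambda)\|\le\Delta$ and returns

$$\eta=P_x\big(\operatorname{prox}_{\alpha R}(x-\alpha(g+B_x^\top\lambda))-x\big).$$

We quote the following facts from Anonymous (2027, Lemmas B.1, B.2 and D.4, Proposition D.1). Part (i) is due to N. Zhang (2026).

**Lemma 3.1.** *Given $M_u\ge M_f$, there are $\bar\alpha,c_\Delta>0$ such that the following hold whenever $\|g\|\le M_u$, $0<\alpha\le\bar\alpha$ and $0<\Delta\le1$.*

*(i) We have $\|\eta\|,\|\widehat\eta\|\le\delta$ and*

$$Q(v)-Q(\eta)\ge\frac{\|v-\eta\|^2}{2\alpha}-c_\Delta\Delta\qquad(v\in T_x\mathcal M). \tag{4}$$

*(ii) $\Theta(x,\widehat\eta)\le(1+\ell_f+\alpha^{-1})\|\widehat\eta\|+\|g-\operatorname{grad}F(x)\|$.*

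*(iii) $G$ is convex, has an $L_D$-Lipschitz gradient, and has a minimizer in a fixed ball, uniformly in $x$ and $g$. FISTA, the regularized fast gradient method (NFG) and accumulative regularization (AR) compute a step with $O(\Delta^{-1})$, $O(\Delta^{-1/2}\log(2/\Delta))$ and $O(\Delta^{-1/2})$ proximal evaluations, respectively.*

The ellipsoid method is a fourth solver (bisection if $p=1$). It reaches dual gap $\Delta^2/(2L_D)$, and hence tolerance $\Delta$, after $O(p^2\log(2/\Delta))$ evaluations of $G$ and $\nabla G$ (Nesterov, 2018). Each costs one proximal evaluation and one value of $R$. We fix one of these deterministic solvers.

### 3.2 iRPMS runs

An epoch of iRPMS consists of $n$ steps that visit the components in an arbitrary order. We number the steps consecutively across epochs. Step $k$ forms a variance-reduced estimate $u_k\in T_{x_k}\mathcal M$ and the momentum vector

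$$g_k=\chi_kP_{x_k}g_{k-1}+(1-\chi_k)u_k,$$

where $0\le\chi_k<1$ and $\chi_k=0$ at the start of each epoch. It computes a step $\eta_k$ for $(x_k,g_k)$ with tolerance $\Delta$, and sets $x_{k+1}=\operatorname{Retr}_{x_k}(\gamma_k\eta_k)$ with $0<\underline\gamma\le\gamma_k\le1$. Put $e_k:=g_k-\operatorname{grad}F(x_k)$, and $\eta_l:=0$ for $l<0$.

**Assumption 3.2 (Delayed estimator condition).** There are $M_u,L_e$, independent of $\alpha$, $\Delta$, the starting point and the permutations, such that

$$\|g_k\|\le M_u,\qquad \|e_k\|\le L_e\sum_{l=k-2n}^{k-1}\|\eta_l\|.$$

Section 4.3 verifies this for all four iRPMS estimators. We choose $\alpha\le\min\{\bar\alpha,1/(2L)\}$ so that

$$\underline\gamma\,(\alpha^{-1}-L-\tfrac12)\ge2n^2L_e^2+(2n+1)(1+c_\Delta), \tag{5}$$

and set

$$\Delta:=(\varepsilon/C_\Theta)^2,\qquad C_\Theta:=(1+\ell_f+\alpha^{-1})(1+\sqrt{2\alpha c_\Delta})+L_e\sqrt{2n}.$$

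A *run* starts with a freshly initialized estimator. It *stops* and returns $x_k$ at the first $k$ with

$$\sum_{l=k-2n}^{k}\|\eta_l\|^2\le\Delta. \tag{6}$$

### 3.3 Sampling and flooding

Cover $\mathcal M$ by finitely many fixed bi-Lipschitz images of $m$-dimensional cubes. For $\varepsilon\le r\le1$, the images of grids with mesh proportional to $r$ form a set $\mathcal V$ of $N\le Cr^{-m}$ *vertices*. Every point of $\mathcal M$ is within distance $r$ of a vertex, and every ball of radius $2r$ contains at most $C$ vertices. This set need not be stored: dyadic subdivision lists the vertices in such a ball with $O(\log(2/r))$ chart evaluations.

To *probe* a vertex $u$, compute a step $\eta$ for $(u,\operatorname{grad}F(u))$ with tolerance $r^2$, and evaluate $\Phi$ at $u^+:=\operatorname{Retr}_u\eta$. No vertex is probed twice. Put $h:=(L+1/(2\alpha)+c_\Delta)r^2$.

**Algorithm 1: flooded iRPMS**

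1. Given $x^0\in\mathcal M$, probe $\lceil\sqrt N\rceil$ independent uniform vertices. Let $a$ be the least value $\Phi(u^+)$ found. Let $y$ be the best point among $x^0$ and these $u^+$.
2. Run iRPMS from $y$ for $\lceil3h/\Delta\rceil$ steps. If the run stops, return its output. Otherwise let $y'$ be its last iterate.
3. Probe all vertices within distance $r$ of $y'$. Call a probed vertex $u$ *wet* if $\Phi(u^+)<a$. For each wet $u$, including newly found ones, probe all vertices within $2r$ of $u$ or within $r$ of $u^+$.
4. Let $y''$ be the best point among $y'$ and the $u^+$ with $u$ wet. Run iRPMS from $y''$ until it stops, and return its output.

## 4 MAIN THEORETICAL RESULTS

### 4.1 Descent, trapping and complexity

Throughout this subsection, Assumptions 2.1 and 3.2 hold and the parameters are those of Section 3. The *path* of a run is the union of the arcs $\{\operatorname{Retr}_{x_k}(s\eta_k):0\le s\le\gamma_k\}$ that it traverses.

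**Proposition 4.1 (Descent along the path).** *For every sequence of permutations, each iterate reached by a run satisfies $\Phi(x_k)\le\Phi(x_0)-k\Delta$. On the whole path, $\Phi\le\Phi(x_0)+c_\Delta\Delta$. The point at which the run stops is $\varepsilon$-critical.*

Since $R$ is nonsmooth, the values of $\Phi$ on $\mathcal V$ are only first-order accurate. One proximal step restores a one-sided second-order bound.

**Lemma 4.2 (Probe estimate).** *If $u\in\mathcal V$, $z\in\mathcal M$ and $\|u-z\|\le r$, then $\Phi(u^+)\le\Phi(z)+h$.*

Let $\mathcal W$ be the total number of iRPMS steps and probes. The numbers of epochs, retractions, and gradient and function evaluations are all $O(\mathcal W)$.

**Theorem 4.3 (Accuracy complexity for fixed $n$).** *For $0<\varepsilon\le1/2$, Algorithm 1 returns an $\varepsilon$-critical point $x$ with $\Phi(x)\le\Phi(x^0)$. Moreover:*

*(i) Let $r=\varepsilon^{4/(m+4)}$. There is a random variable $\Lambda\ge0$, determined by the sample in Step 1, such that $\mathbb P(\Lambda>s)\le e^{-s}$ for all $s\ge0$ and*

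$$\mathcal W\le C(1+\Lambda)\,\varepsilon^{-2m/(m+4)}$$

*simultaneously for all sequences of permutations.*

*(ii) Let $r=\varepsilon^{2/(m+2)}$. Then $\mathcal W\le C\varepsilon^{-2m/(m+2)}$ for every sample and all permutations, so no randomness is needed.*

*(iii) The number of proximal evaluations is $O(\mathcal W\varepsilon^{-2})$ with FISTA, $O(\mathcal W\varepsilon^{-1}\log\varepsilon^{-1})$ with NFG, $O(\mathcal W\varepsilon^{-1})$ with AR, and $O(\mathcal W\log\varepsilon^{-1})$ with the ellipsoid method.*

*The constants depend only on the geometry, $n$, the regularity bounds and the algorithmic parameters.*

The proofs are in Appendix A. Sampling leaves about $\sqrt N$ vertices below the level $a$, which limits the cost of flooding. The last run cannot leave the flooded region, and inside that region it can descend by at most $h$. The cost is therefore of order $r^{-m/2}+r^2\varepsilon^{-2}$.

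**Remark 4.4 (Comparison with iRPMS).** Part (i) lowers every exponent in Theorem 4.3 of Anonymous (2027) by $8/(m+4)$. Part (ii) lowers every exponent by $4/(m+2)$ deterministically. In exchange, the method evaluates objective values and charts. The gain shrinks as $m$ grows, and our constants may grow exponentially with $m$.

### 4.2 A matching lower bound

Consider the instances with $R=0$ and $f_1=\dots=f_n=F$, where $F\in C^\infty(\mathbb R^d)$, $\|\nabla F\|\le1$ and $\|\nabla^2F\|\le1$. An algorithm knows $\mathcal M$. A *query* at any point of $\mathbb R^d$ returns the value and all derivatives of $F$ there.

**Theorem 4.5 (Optimality of the exponent).** *Let $\mathcal M$ be any compact embedded manifold of dimension $m\ge9$, and let $x^0\in\mathcal M$. There is $c>0$ such that the following holds for all small $\varepsilon$. For every randomized algorithm making at most*

$$c\,\varepsilon^{-2m/(m+4)}\big/\log^{16}(1/\varepsilon)$$

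*queries, there is an instance on which, with probability at least $1/2$, it fails to return an $\varepsilon$-critical point $x$ with $F(x)\le F(x^0)$. If $\mathcal M$ is the unit sphere, the same holds without the requirement $F(x)\le F(x^0)$.*

The proof occupies Appendices B and C. In units where the gradient threshold is constant, the hard function has a trench of length $T$, depth about $T$ and width about $\sqrt T$. The trench is a chain of randomly placed halls. To leave a hall, an algorithm must either find a hidden exit or traverse a smaller copy of the whole construction. The instance fits in volume $T^{(m+4)/2}$, so after scaling by $\varepsilon$ it fits in $\mathcal M$ when $T\asymp\varepsilon^{-\omega}$.

**Remark 4.6 (What remains open).** Theorems 4.3 and 4.5 give the randomized query complexity $\widetilde\Theta(\varepsilon^{-\omega})$ for $m\ge9$. We do not determine the optimal exponent for $m\le8$ or for deterministic algorithms. Nor do we prove a separate lower bound for proximal evaluations.

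### 4.3 Estimator instantiations and scope

Let $j$ be the component visited at step $k$, and let $\bar x$ be the first iterate of the current epoch. The four iRPMS estimators are

$$\begin{aligned}
\text{SVRG:}\quad&u_k=\operatorname{grad}f_j(x_k)-P_{x_k}\big(\operatorname{grad}f_j(\bar x)-\operatorname{grad}F(\bar x)\big),\\
\text{SARAH/SPIDER:}\quad&u_k=\operatorname{grad}f_j(x_k)-P_{x_k}\big(\operatorname{grad}f_j(x_{k-1})-u_{k-1}\big),\\
\text{SAGA, SAG:}\quad&u_k=P_{x_k}\Big(\theta(\nabla f_j(x_k)-y_j)+\tfrac1n\textstyle\sum_ly_l\Big).
\end{aligned}$$

SARAH/SPIDER is reset to the exact gradient at the start of each epoch. SAGA has $\theta=1$ and SAG has $\theta=1/n$. The entry $y_l$ is $\nabla f_l$ at an iterate of the previous epoch, or at $x_0$ during the first epoch.

**Proposition 4.7.** *Under Assumption 2.1, all four estimators satisfy Assumption 3.2. Hence Theorem 4.3 applies to each of them.*

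## REFERENCES

S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 35, 2006.

D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 11, 1983.

Anonymous. Complexity and last-iterate convergence of inexact Riemannian proximal momentum shuffling with variance reduction. Submitted to ICLR, 2027.

arXiv:2612.39689. Gradient descent is optimal for nonconvex optimization when $d\ge7$, 2026.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

S. Chen, S. Ma, A. M.-C. So, and T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.*, 30, 2020.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

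B. Jiang, M. Xu, X. Cai, and Y.-F. Liu. An inexact proximal framework for nonsmooth Riemannian difference-of-convex optimization. arXiv:2509.08561, 2025.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

W. Si, Z. Deng, and W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301, 2026.

S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3, 1993.

N. Zhang. An inexact Riemannian proximal momentum variance-reduced method: Complexity bounds and KL sequential convergence. arXiv:2608.16355, 2026.

S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 39, 2009.

Z. Zheng, X. Yu, S. Ma, and L. Xue. A new inexact manifold proximal linear algorithm with adaptive stopping criteria. arXiv:2508.19234, 2025.

S. Zuo, Q. Lin, W. Liu, and Y. Xu. First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization. arXiv:2611.19887, 2026.

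## A PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Proposition 4.1

Taking $v=0$ in (4) gives

$$\langle g_l,\eta_l\rangle+R(x_l+\eta_l)-R(x_l)\le-\alpha^{-1}\|\eta_l\|^2+c_\Delta\Delta .$$

By (2), convexity of $R$ and Young's inequality, for $0\le s\le1$,

$$\Phi(\operatorname{Retr}_{x_l}(s\eta_l))\le\Phi(x_l)-s(\alpha^{-1}-L-\tfrac12)\|\eta_l\|^2+\tfrac12\|e_l\|^2+c_\Delta\Delta. \tag{7}$$

Suppose (6) fails at steps $0,\dots,k-1$, and put $\Sigma:=\sum_{l<k}\|\eta_l\|^2$. Adding the failed tests gives $k\Delta\le(2n+1)\Sigma$. Assumption 3.2 gives $\sum_{l\le k}\|e_l\|^2\le4n^2L_e^2\Sigma$, where the sum includes $l=k$. Summing (7) over $l<k$ with $s=\gamma_l$, and using (5), we obtain

$$\Phi(x_k)+\tfrac12\|e_k\|^2\le\Phi(x_0)-(2n+1)(1+c_\Delta)\Sigma+kc_\Delta\Delta\le\Phi(x_0)-k\Delta .$$

This proves the first claim. Applying (7) with $l=k$ proves the second.

If (6) holds at $k$, then $\|\eta_k\|\le\sqrt\Delta$ and $\|e_k\|\le L_e\sqrt{2n\Delta}$. Taking $v=\widehat\eta_k$ in (4) gives $\|\widehat\eta_k-\eta_k\|^2\le2\alpha c_\Delta\Delta$. Lemma 3.1(ii) now yields $\Theta(x_k,\widehat\eta_k)\le C_\Theta\sqrt\Delta=\varepsilon$. □

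### A.2 Proof of Lemma 4.2

Let $v=P_u(z-u)$. Use (2) with $L\le1/(2\alpha)$, then (4), and then (3):

$$\Phi(u^+)\le F(u)+Q(\eta)\le F(u)+Q(v)+c_\Delta r^2\le\Phi(z)+h.\qquad\square$$

### A.3 Proof of Theorem 4.3

Criticality of the output and the bound $\Phi(x)\le\Phi(x^0)$ follow from Proposition 4.1.

*The last run is short.* If Step 4 is reached, then $\Phi(y'')\le\Phi(y')\le a-3h$. Since $c_\Delta\Delta\le h$, the path $\Gamma$ of the last run lies in $\{\Phi\le a-2h\}$. Let $\mathcal V'$ be the set of vertices within distance $r$ of $\Gamma$. By Lemma 4.2, each $u\in\mathcal V'$ has $\Phi(u^+)<a$, so it is wet if it was probed.

Let $A_1$ and $A_2$ be the unions of the closed $r$-balls about the probed and the unprobed vertices of $\mathcal V'$, respectively. These closed sets cover $\Gamma$. They are disjoint, because every vertex within $2r$ of a wet vertex was probed. Also $y''\in A_1$, because Step 3 probes all vertices within $r$ of each candidate for $y''$. Since $\Gamma$ is connected, $\Gamma\subseteq A_1$.

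Thus each iterate $x_k$ of the last run is within $r$ of a wet vertex $u$, and

$$\Phi(y'')\le\Phi(u^+)\le\Phi(x_k)+h\le\Phi(y'')-k\Delta+h .$$

Hence $k\le h/\Delta$. The two runs together take $O(r^2\varepsilon^{-2})$ steps.

*The flood is small.* The map $u\mapsto\Phi(u^+)$ is a fixed function on $\mathcal V$. Therefore $X:=\#\{u\in\mathcal V:\Phi(u^+)<a\}$ depends only on the sample. Order the vertices by this function. If $X\ge j$, none of the first $j$ vertices was sampled, so

$$\mathbb P(X\ge j)\le(1-j/N)^{\sqrt N}\le e^{-j/\sqrt N}.$$

Thus $\Lambda:=X/\sqrt N$ has the stated tail. There are at most $X$ wet vertices, and each causes $O(1)$ probes. Consequently

$$\mathcal W\le C\big(r^2\varepsilon^{-2}+\min\{(1+\Lambda)r^{-m/2},\,r^{-m}\}\big).$$

The two choices of $r$ give (i) and (ii). Every tolerance used is at least $\Delta$, so (iii) follows from the solver bounds in Section 3.1. □

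### A.4 Proof of Proposition 4.7

All four formulas give $\|u_k\|\le(2n+1)M_f=:M_u$, and hence $\|g_k\|\le M_u$. Let $L_g$ be a common Lipschitz constant of $\nabla f_j$ and $\operatorname{grad}f_j$ on $\mathcal M$. Let $s_k$ be the sum of $\|x_{l+1}-x_l\|$ over the steps $l<k$ of the current and previous epochs.

We claim that $\|u_k-\operatorname{grad}F(x_k)\|\le2L_gs_k$. For SVRG, SAGA and SAG, the formula becomes exact when each stored gradient is replaced by its value at $x_k$, and each replacement changes that gradient by at most $L_gs_k$. For SARAH/SPIDER, the error starts each epoch at zero and grows by at most $2L_g\|x_k-x_{k-1}\|$ per step.

The momentum update gives

$$\|e_k\|\le\chi_k\big(\|e_{k-1}\|+L_g\|x_k-x_{k-1}\|\big)+2(1-\chi_k)L_gs_k .$$

Induction within an epoch yields $\|e_k\|\le2L_gs_k$. We may therefore take $L_e=2L_gC_R$. □

## B THE RECURSIVE HARD FUNCTION

Notation in Appendices B and C is local. Put $q:=m-1\ge8$. Points are written $(t,z)\in\mathbb R\times\mathbb R^q$, with $z=(z_1,z_\perp)$, and $|\cdot|$ is the Euclidean norm. Constants in this appendix depend only on $m$ and the fixed functions below.

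### B.1 Passages

Fix the following smooth functions.

- $\psi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and $\psi'<0$ on $(1,2)$.
- $S(t):=1-\psi(1+t)$ rises from $0$ to $1$ on $[0,1]$.
- $\phi$ is convex, equals $0$ on $(-\infty,-1]$, and equals $t$ on $[1,\infty)$.
- $\kappa$ is nonincreasing on $[0,\infty)$, equals $5-t^2$ on $[0,2]$, and vanishes on $[3,\infty)$.

With a length $T$ we associate three widths:

$$\rho:=T^{1/2},\qquad U:=\rho^{q/(q-1)},\qquad W:=\rho\,T^{3/(2q)}\le T^{11/16}.$$

They satisfy $\rho=o(U)$ and $U=o(W)$ as $T\to\infty$, and

$$(\rho/W)^q=T^{-3/2},\qquad \rho\,U^{q-1}/W^q=1/T,\qquad(\rho/U)^{q-1}=1/\rho. \tag{8}$$

**Definition B.1.** A *$(T,K,\pi)$-passage*, with constants $c_0,C_0>0$, is a random pair $(D,\xi)$, where $D\in C^\infty(\mathbb R^m)$ and $|\xi|\le3W$, with the following properties.

(P1) $D=2\phi(t)\psi(|z|/\rho)$ for $t\le T/2$, and $D=2t\,\psi(|z-\xi|/\rho)$ for $t\ge T$. Also $D=0$ for $|z|\ge4W$.

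(P2) For $t\le2T$, we have $0\le D\le C_0T$, $|\nabla D|\le C_0\rho$ and $\|\nabla^2D\|\le C_0$.

(P3) For $t\ge T/4$, we have $|\nabla(t-D)|\ge c_0$.

(P4) For every algorithm querying $D$, the probability that one of its first $K$ queries lies in the *exit* $E:=\{t\ge T,\ |z-\xi|\le2\rho\}$ is at most $\pi$.

**Proposition B.2.** *There are $c_0,C_0>0$ such that, for all large $T$, a $(T,K,\pi)$-passage exists with $K\ge T/\log^{16}T$ and $\pi\le1/2$.*

The rest of this appendix proves the proposition. We repeatedly use the following estimate.

**Lemma B.3 (Corridors).** *Suppose that locally*

$$f=t-2(t-t_*)\,\psi\big(|z-\gamma(t)|/w(t)\big)-P(t,z),$$

*where $t-t_*\ge w>0$ and $|\gamma'|+2|w'|\le C$. Suppose also that $P(t,\cdot)$ is a nonincreasing function of $|z-\gamma(t)|$ and that $|\partial_tP|\le1/4$. Then $|\nabla f|\ge c$, where $c>0$ depends only on $C$ and $\psi$.*

*Proof.* Put $J:=2(t-t_*)|\psi'|/w$. The radial derivatives of the last two terms have the same sign, so $J\le|\nabla_zf|$. If $1/4\le\psi\le3/4$, then $|\psi'|$, and hence $J$, is bounded below. Otherwise differentiation in $t$ gives $1/2\le|1-2\psi|\le|\partial_tf|+CJ+1/4$. □

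For the base case, take $\xi$ uniform in the ball of radius $W$, and put

$$D:=2\phi(t)\,\psi\big(|z-S(2t/T-1)\xi|/\rho\big).$$

By Lemma B.3 and (8), this is a $(T,1,C/T)$-passage for large $T$.

### B.2 The recursive step

Given a large $T$, choose an odd integer $b\ge3$ such that $T':=T/(14b)\in[T^{0.7}/2,\,T^{0.7}]$. Let $\rho',W'$ be the widths associated with $T'$. Since $11/16<0.7$ and $0.7\cdot11/16<1/2$,

$$W=o(T'),\qquad W'=o(\rho),\qquad \rho^2/\rho'=o(T'). \tag{9}$$

This is where $m\ge9$ is needed. Suppose that a $(T',K',\pi')$-passage is given. Set $u_1:=0$, and draw the following independently for $i=1,\dots,b$:

- a copy $(D_i,\xi_i)$ of that passage;
- $u_{i+1}$, uniform in the ball of radius $W$ about $((-1)^i2W,0)\in\mathbb R^q$;
- $\zeta_i$, uniform in the ball of radius $U/4$ about $0\in\mathbb R^{q-1}$;
- $\tau_i$, uniform in $[3.25T',3.75T']$.

Put $\xi:=u_{b+1}$, and define $D$ by (P1) for $t\le T/2$ and $t\ge T$. The remaining interval consists of $b$ *blocks* $[t_i-T',t_i+6T']$, where $t_i:=T/2+(7i-6)T'$. In block $i$, write

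$$\bar t:=t-t_i,\qquad s:=\bar t/T'\in[-1,6],\qquad y:=z-u_i .$$

**The inner passage.** For $s\le1$, put

$$D:=2(t-\phi(\bar t))\,\psi(|y|/\rho)+D_i(\bar t,y)+\frac{\rho^2}{\rho'}\,\psi(8|s|)\,\kappa(|y|/\rho). \tag{10}$$

We call the last term the *funnel*. It vanishes for $|s|\ge1/4$, and its $t$-derivative is $o(1)$ by (9).

**The hall and the tunnel.** Put $v:=u_{i+1}-u_i-(0,\zeta_i)$, so that $|v_1|\ge W$ and $|v|\le7W$. Define

$$\sigma(t):=\frac\rho W\Big[\phi\Big(\frac{\bar t-\tau_i}\rho\Big)-\phi\Big(\frac{\bar t-\tau_i-W}\rho\Big)\Big],\qquad \gamma(t):=u_i+S(s-2)(0,\zeta_i)+\sigma(t)v .$$

The function $\sigma$ is nondecreasing, equals $0$ for $s\le3$, and equals $1$ for $s\ge4$. It equals $(\bar t-\tau_i)/W$ when $\rho\le\bar t-\tau_i\le W-\rho$.

With $a_1:=\rho+3\rho S(s-1)$ and $a_2:=\rho+(U-\rho)S(s-1)$, define the *hall* and the *tunnel* by

$$\chi_H:=(1-S(s-4))\,\psi\Big(\sqrt{y_1^2/a_1^2+|y_\perp|^2/a_2^2}\Big),\qquad \chi_N:=\psi(|z-\gamma(t)|/\rho).$$

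We record how they overlap.

> (O) Suppose $s\ge2$, $|z-\gamma(t)|\le2\rho$ and $|y_1|\le8\rho$. Then $s<4$ and $|y_\perp|\le U/2$. If also $|y_1|\le3\rho$, then $\chi_H=1$ near $(t,z)$.

Indeed, $|y_1-\sigma v_1|\le2\rho$ gives $\sigma\le10\rho/W<1$. Hence $s<4$ and $|y_\perp|\le U/4+72\rho\le U/2$. The last claim follows from $9/16+1/4<1$.

Put $\chi:=\chi_H$ for $s\le3$, and $\chi:=1-(1-\chi_H)(1-\chi_N)$ for $s\ge2$. These definitions agree on $2\le s\le3$ by (O). For $1\le s\le6$, put

$$D:=2t_i\chi+2\bar t\,\psi\big(|z-\widetilde\gamma(t)|/w(t)\big), \tag{11}$$

where

$$\widetilde\gamma:=\gamma+(1-S(s-4))\xi_i,\qquad w:=\rho'+(\rho-\rho')S(s-5).$$

The last term of (11) continues the exit of $D_i$. It follows the tunnel out of the hall, moves to the tunnel's center, and then widens to fill it.

By (P1) for $D_i$, formulas (10) and (11) join smoothly at $s=1$. At $s=-1$ and $s=6$ they join smoothly with $2t\psi(|z-u_i|/\rho)$ and $2t\psi(|z-u_{i+1}|/\rho)$, respectively. Thus $D$ is smooth and satisfies (P1).

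### B.3 Derivative bounds

First consider $1/4\le s\le1$. On $|y|<\rho$ we have $D=2t_i+D_i(\bar t,y)$. There (P2) and (P3) are inherited with the same constants, provided $C_0\ge4$. On $|y|\ge\rho$, the term $D_i$ vanishes locally by (9), and $\partial_t(t-D)=1$.

Outside the inherited region, (P1) for $D_i$ makes every term of $D$ explicit. The bounds we now prove there are therefore independent of the depth of the recursion.

**Proof of (P2).** The functions $\gamma,\widetilde\gamma,a_1,a_2,w$ have first derivatives $O(1)$ and second derivatives $O(1/\rho)$. Each explicit term is a nonnegative coefficient times a nonnegative profile with a width $\ell\in[\rho',\rho]$. The coefficient is $O(\ell^2)$ and has bounded first and second derivatives. The profile has $j$-th derivatives $O(\ell^{-j})$ for $j\le2$. The product rule gives (P2).

**Proof of (P3).** Let $f:=t-D$. Lemma B.3 with $P=0$ covers $T/4\le t\le T/2$, $t\ge T$, and $s\le-1/4$. Four cases remain.

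*Case $|s|\le1/8$.* All terms of (10) are nonincreasing in $|y|$, and the funnel does not depend on $t$. We have $\partial_tf=-1$ for $|y|\le\rho'$ and $\partial_tf=1$ for $|y|\ge2\rho$. In between, the funnel alone gives $|\nabla_zf|\ge2|y|/\rho'\ge2$.

*Case $1/8\le|s|\le1/4$.* Apply Lemma B.3 to the corridor $2t\psi(|y|/\rho)$ if $s<0$, and to $2\bar t\psi(|y|/\rho')$ if $s>0$. The other terms form $P$.

*Case $5\le s\le6$.* Apply Lemma B.3 with $P=2t_i\psi(|z-u_{i+1}|/\rho)$.

*Case $1\le s\le5$.* On $|z-\gamma(t)|<\rho$ we have $\chi=1$, and Lemma B.3 applies with constant $P$. Elsewhere the last term of (11) vanishes locally, by (9), so $f=t-2t_i\chi$. It suffices to find a bounded vector $V$ with $t$-component $1$ and $\partial_V\chi\le0$, since then $\partial_Vf\ge1$.

Suppose $s\le3$, or the point is outside the support of $\chi_N$. Then $\chi=\chi_H$ locally. On the support of $\chi_H$, take $V=(1,\,a_1'y_1/a_1,\,a_2'y_\perp/a_2)$. This direction preserves the argument of $\psi$, and the prefactor of $\chi_H$ is nonincreasing in $t$. Off that support, take $V=(1,0)$.

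At the remaining points take $V=(1,\sigma'v)$, so that $\partial_V\chi_N=0$. If $\nabla\chi_H\ne0$, then (O) gives $s<4$, $|y_\perp|\le U/2$ and $|y_1|>3\rho$. Since $|y_1-\sigma v_1|\le2\rho$, the numbers $y_1$ and $v_1$ have the same sign. Therefore

$$\partial_V\Big(\frac{y_1^2}{16\rho^2}+\frac{|y_\perp|^2}{U^2}\Big)\ge2\sigma'W\Big(\frac3{16\rho}-\frac7{2U}\Big)\ge0 .$$

Hence $\partial_V\chi_H\le0$, and so $\partial_V\chi\le0$. This proves (P3).

### B.4 The query bound

We show that (P4) holds with

$$K:=\frac{(b-1)K'}2,\qquad \pi:=2\pi'+\frac{CK'}{T'}. \tag{12}$$

Note that $K'/(56T')\le K/T\le K'/T'$. We may assume that the algorithm is deterministic and never stops querying.

**Truncated oracles.** Let $\mathcal F_i$ be generated by $(D_l,\xi_l)$ for $l\le i$ and $(u_{l+1},\zeta_l,\tau_l)$ for $l<i$. Define an $\mathcal F_i$-measurable oracle $\mathcal O_i$ as follows. For $t<t_i+T'$ it answers according to $D$. For later $t$ it answers according to the hall term $2t_i\chi_H$ of block $i$, extended by zero.

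In block $i$, define the closed sets

$$\begin{aligned}
E_i&:=\{1\le s\le4,\ |z-\gamma(t)-\xi_i|\le2\rho'\},\\
N_i&:=\{3\le s\le6,\ |z-\gamma(t)|\le2\rho,\ |y_1|\ge3\rho\},\\
H_i&:=\{|y_1|\le8\rho,\ |y_\perp|\le2U\}\cup\{|z-\gamma(t)|\le2\rho\}.
\end{aligned}$$

The set $H_i$ contains $E_i$, $N_i$, and the support of $D$ in block $i$. Put

$$Y_i:=E\cup\bigcup_{l>i}H_l,\qquad Z_i:=E_i\cup N_i\cup Y_i .$$

Then $Z_1\supseteq\dots\supseteq Z_b\supseteq E$. By (11) and (O), the oracle $\mathcal O_i$ gives the true answer at every point outside $Z_i$.

**One-point estimates.** For every fixed $x=(t,z)$,

$$\mathbb P(x\in Y_i\mid\mathcal F_i)\le C/T,\qquad \mathbb P(x\in N_i\mid\mathcal F_i)\le C/T'. \tag{13}$$

For the first bound, $t$ lies in at most two blocks, and the centers $u_l$ with $l>i$ are independent of $\mathcal F_i$. By (8), the first part of $H_l$ contains $x$ with probability at most $C\rho U^{q-1}/W^q=C/T$. For the second part, condition on $\tau_l$. One of $u_l,u_{l+1}$ then has coefficient at least $1/2$ in $\gamma(t)$, so the probability is at most $C(\rho/W)^q$. The same bound holds for $E$.

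For the second bound, the event $\{x\in N_i,\ \sigma(t)\ge1/2\}$ has probability at most $C(\rho/W)^q$, by the randomness of $u_{i+1}$. For $\sigma(t)<1/2$, condition on $u_{i+1}$. Membership in $N_i$ forces $\sigma(t)>0$ and $|y_1-\sigma(t)v_1|\le2\rho$. These conditions confine $\tau_i$ to a set of measure at most $6\rho$: at most $2\rho$ from the rounded corner of $\sigma$, and $4\rho$ from its linear part. Given such a $\tau_i$, the vector $\zeta_i$ must lie in a ball of radius $4\rho$. By (8), the probability is at most $C(\rho/T')(\rho/U)^{q-1}=C/T'$.

**Time spent in one block.** Let $n_i$ be the index of the first query in $Z_i$. We claim that, for $2\le i\le b$,

$$\mathbb P(n_{i-1}\le K,\ n_i<n_{i-1}+K')\le\pi'+CK'/T'. \tag{14}$$

Consider two simulations of the algorithm. The *pure run* uses $\mathcal O_{i-1}$ throughout. Let $\nu$ be the index of its first query in $E_{i-1}\cup N_{i-1}$. The *hybrid run* uses $\mathcal O_{i-1}$ before query $\nu$, and $\mathcal O_i$ from that query on. If $\nu<\infty$, call its queries $\nu,\dots,\nu+K'-1$ the *window*. There are three bad events.

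1. One of the first $K$ pure queries lies in $Y_{i-1}$. The pure run is $\mathcal F_{i-1}$-measurable, so this has probability at most $CK/T$ by (13).
2. A window query lies in $N_i\cup Y_i$. The window is $\mathcal F_i$-measurable, so this has probability at most $CK'/T'$.
3. A window query lies in $E_i$. Condition on all variables except $(D_i,\xi_i)$. This fixes $\gamma$ and the hybrid run up to the choice of query $\nu$. A window query $(t,z)$ in block $i$ can be answered using the single query $(\bar t,z-\gamma(t))$ to $D_i$. Other queries need no access to $D_i$. This substitution maps $E_i$ into the exit of $D_i$, so the probability is at most $\pi'$.

Suppose no bad event occurs and $n_{i-1}\le K$. The true and pure runs agree up to the choice of query $n_{i-1}$. That query is not in $Y_{i-1}$, so $\nu=n_{i-1}$. The window avoids $Z_i$, so the true and hybrid runs agree throughout it. Hence $n_i\ge n_{i-1}+K'$, which proves (14).

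If one of the first $K$ queries lies in $E$, then $n_1\le\dots\le n_b\le K$. At most $K/K'=(b-1)/2$ of the increments are at least $K'$. So at least half of the $b-1$ events in (14) occur. Markov's inequality gives (12).

### B.5 Proof of Proposition B.2

Starting from $T$, pass repeatedly to the shorter length $T'$. Stop after $J$ steps, at the first length $T_0\le\log^4T$. Then

$$T_0\ge\tfrac12\log^{2.8}T,\qquad(10/7)^{J-1}\le\log T .$$

In particular, all lengths are large enough for the preceding arguments when $T$ is large. Also $2^J\le2\log^2T$ and $56^J\le56\log^{11.5}T$.

Begin with the base passage of length $T_0$ and apply (12) $J$ times. Every ratio $K'/T'$ is at most $1/T_0$. Thus, for large $T$,

$$\pi\le\frac{C2^J}{T_0}\le\frac12,\qquad K\ge\frac{T}{56^JT_0}\ge\frac T{\log^{16}T}.\qquad\square$$

## C EMBEDDING AND PROOF OF THE LOWER BOUND

Fix a smooth function $H\ge0$ on $\mathcal M$ that equals $|X|^2$ in a chart $X$ centered at $x^0$, whose image contains $\{|X|\le5\}$. On the sphere take $H(x)=100(1-\langle x,x^0\rangle)$, which has such a chart in the open hemisphere about $x^0$. Constants may now depend on $\mathcal M$ and $H$.

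### C.1 A long ascending tube

**Lemma C.1.** *There are $c_2,C>0$ such that, for all small $w>0$, there is a smooth embedding*

$$\Psi:[-w,c_2w^{-q}]\times\{|z|\le w\}\to\{|X|<5\}$$

*with the following properties. The first derivatives of $\Psi$ and $\Psi^{-1}$ are bounded by $C$, and their second derivatives by $C/w$. Moreover, $H\circ\Psi=t^2+|z|^2$ for $t\le1$, and $\partial_t(H\circ\Psi)\ge c_2w^q$ for $t\ge1$.*

*Proof.* We first flatten the level sets of $H$. Use coordinates $(a,y)\in[-1,4]\times\{|y|\le\delta_0\}$ with $X=(X_0,y)$, where $X_0=a$ for $a\le1$ and $X_0=(a^2-(1-\psi(a))|y|^2)^{1/2}$ for $a\ge1$. For a small fixed $\delta_0$ this is a chart. In it, $H=a^2+\psi(a)|y|^2$, and $\partial_aH\ge1$ for $a\ge1$.

Next take a cubic grid in $\{|y|<\delta_0/2\}$ with mesh $Aw$, side length comparable to $\delta_0$, and an even number of points per side. Here $A$ is a large constant. Take a Hamiltonian cycle of the grid, positioned so that $0$ is the midpoint of an edge. Round its corners using one fixed smooth planar arc scaled by the mesh. This gives a closed unit-speed curve $\Gamma$ of length $\ell\asymp w^{1-q}$, with $\Gamma(0)=0$. Its curvature is at most $1/(2w)$, and its normal discs of radius $w$ are disjoint.

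A parallel normal frame gives tube coordinates $Y(\varphi,z_\perp)$ for $\varphi\in\mathbb R$ and $|z_\perp|\le w$. By scaling, $Y$ and its local inverses satisfy the stated derivative bounds. The map $Y$ is a linear isometry for $|\varphi|\le w$. Two distinct points have the same image only if their $\varphi$-coordinates differ by a nonzero multiple of $\ell$.

Finally, we wind a helix over $\Gamma$. Put $\vartheta_0:=\arcsin(3w/\ell)$. In the $(\varphi,a)$-plane, take the unit-speed curve that passes through the origin at $t=0$ and has direction angle

$$\vartheta(t):=\frac\pi2-\Big(\frac\pi2-\vartheta_0\Big)S\Big(\frac{t-3}{Aw}\Big).$$

It bounds a convex region and has curvature at most $1/(2w)$. Its normal coordinates $(t,z_1)$, $|z_1|\le w$, are therefore injective, and they satisfy the derivative bounds. Every inward unit normal has $\varphi$-component at least $\sin\vartheta_0$. So the translates of the curve by nonzero multiples of $(\ell,0)$ are at distance at least $3w$ from it.

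It follows that $\Psi(t,z):=\big(a(t,z_1),\,Y(\varphi(t,z_1),z_\perp)\big)$ is injective. For $t\le3$ we have $H\circ\Psi=t^2+\psi(t)|z|^2$. For $3\le t\le c_2w^{-q}$, with $c_2$ small, we have $2\le a\le4$. There $H\circ\Psi=a^2$ and $\partial_ta\ge\frac12\sin\vartheta_0\ge c_2w^q$. □

### C.2 Proof of Theorem 4.5

**Scaling.** Take the passage of Proposition B.2, and set

$$\lambda:=c_1T^{-(m+4)/(2m)},\qquad w:=12\lambda W .$$

Then $w\to0$ and $\lambda^2TW\to\infty$ as $T\to\infty$. Since $TW^q=T^{(m+4)/2}$, we also have $\lambda Tw^q=12^qc_1^m$. For small $c_1$, the map $\Psi_\lambda(t,z):=\Psi(\lambda t,\lambda z)$ is thus defined on

$$\Omega:=[-12W,3T]\times\{|z|\le12W\}.$$

Put $\beta:=C_1T\,H\circ\Psi_\lambda$, with $C_1$ a large constant. Write $\partial_{|z|}$ for the radial derivative in $z$. For large $T$, Lemma C.1 gives

$$\operatorname{sgn}(t)\,\partial_t\beta\ge1\ \text{ if }|t|\ge W,\qquad \partial_{|z|}\beta\ge1\ \text{ if }|t|\le W\le|z|. \tag{15}$$

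**The function.** On $\Omega$ define

$$\begin{aligned}
g&:=2\phi(t)-t-D+\psi(8|t|/T)\,|z|^2/\rho,\\
\theta&:=\psi(|z|/(5W))\,\psi(-t/(5W))\,\psi(t/T),\\
f&:=(1-\theta)\beta+\theta\,(g-3T).
\end{aligned}$$

The last term of $g$ is $O(W^2/\rho)=o(T)$, and its $t$-derivative is $o(1)$. In particular, $g-3T\le0\le\beta$ on the support of $\theta$.

We claim that $|\nabla f|\ge c$ on $\Omega\setminus E$. Suppose first that $\theta=1$, so that $\nabla f=\nabla g$.

- For $t\ge T/4$, use (P3).
- For $T/8\le t\le T/4$, use Lemma B.3.
- For $|t|\le T/8$, we have $\partial_tg=-1$ if $|z|\le\rho$, and $\partial_{|z|}g\ge2$ otherwise.

Now suppose $\theta<1$. Outside $E$, the function $D$ then vanishes locally. If $|t|\ge W$, differentiate along $\operatorname{sgn}(t)\partial_t$. Otherwise $|z|>5W$, and we differentiate along $\partial_{|z|}$. In either case, (15) and the formula for $g$ show that the derivatives of $\beta$ and $g$ are at least $1/2$, while that of $\theta$ is nonpositive. Hence the derivative of $f$ is at least $1/2$. This proves the claim.

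Define $F:=\lambda^2f\circ\Psi_\lambda^{-1}$ on $\Psi_\lambda(\Omega)$, and $F:=F_0:=C_1\lambda^2TH$ elsewhere. This function is smooth, because $\theta$ vanishes near $\partial\Omega$. By (P2) and Lemma C.1, $f-\beta=\theta(g-3T-\beta)$ has size $O(T)$, gradient $O(\rho)$ and Hessian $O(1)$. Since $\lambda^2T=O(1)$ and $\lambda\rho/w\le1$, the chain rule gives $\|F\|_{C^2(\mathcal M)}\le C$.

**Location of the solutions.** On $\Psi_\lambda(\Omega\setminus E)$ we have $\|\operatorname{grad}F\|\ge c\lambda$. Outside the tube, $F\ge0>-3\lambda^2T=F(x^0)$. So every point with $\|\operatorname{grad}F\|<c\lambda$ and $F\le F(x^0)$ lies in the image of the exit.

On the sphere, put $P:=F-F_0$ and replace $F(x)$ by $F_0(x)+P(x)-P(-x)$. The two perturbations have disjoint supports, and $F(x)+F(-x)$ is constant. A point outside the tube and its antipodal image is at distance at least $cw$ from $\pm x^0$. There

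$$\|\operatorname{grad}F\|\ge c\lambda^2Tw\ge\lambda$$

for large $T$. Thus every point with $\|\operatorname{grad}F\|<c\lambda$ lies in the image of the exit or in its antipodal image.

**Conclusion.** Extend $F$ to $\mathbb R^d$ by composing with the nearest-point projection onto $\mathcal M$ and multiplying by a fixed cutoff. Divide by a fixed constant to obtain $\|\nabla F\|,\|\nabla^2F\|\le1$. Every $\varepsilon$-critical point then satisfies $\|\operatorname{grad}F\|\le2\varepsilon$.

Choose $T$ so that $\lambda$ is a sufficiently large constant multiple of $\varepsilon$. Then $T\asymp\varepsilon^{-2m/(m+4)}$, and every valid output determines a point of $E$.

Each query to $F$ can be answered with at most one query to $D$. Count the output as one further query. By (P4), an algorithm making fewer than $K$ queries succeeds with probability at most $1/2$ on the random instance, and hence on some fixed instance. Since $K\ge T/\log^{16}T$, the theorem follows. □
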